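\documentclass[11pt,oneside]{amsart}
\usepackage{mathpazo}
\usepackage{mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pe}{\mathrel{+}=}

\begin{document}
\title[Communication-Optimal Parallel Tilings]{Communication-Optimal Parallel Tilings for Affine Loops with Uniform References and Arbitrary Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a distributed-memory machine, a processor pays only for the array entries that it shares with other processors. General communication lower bounds for nested loops instead estimate how many entries it touches, and subtract the number it may own. When some loop bounds are small, as in convolutions, the largest arrays hardly need to move, and the resulting bound can be negative.

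We determine the parallel communication cost of every sequence of rectangular loop nests with independent iterations and affine subscripts, provided that references to the same array differ only by constant offsets. The loop bounds are arbitrary, as are the number of processors (up to one per iteration of each nest) and the memory size (provided that the arrays fit). The lower bound covers every data layout and every assignment of iterations that balances each nest, in the usual model without recomputation or encoding. An affine tiling attains it up to constant factors in communication, load and memory, with constants independent of all the sizes. The bound is a computable piecewise monomial function of the sizes. We also show that no such computable formula exists for unrestricted affine references.
\end{abstract}

\maketitle

\section{Introduction}

Matrix and tensor products, stencils and convolution layers are all built from loop nests of the form
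\begin{equation}\label{eq:nest}
\begin{aligned}
&\text{for }x_1\in[L_1],\dots,\text{for }x_d\in[L_d]:\\
&\qquad\text{operate on }A_1[\phi_1(x)+o_1],\dots,A_n[\phi_n(x)+o_n],
\end{aligned}
\end{equation}
where $[L]=\{1,\dots,L\}$, the $\phi_j$ are integer linear maps and the $o_j$ are constants. To run such a program on $P$ processors, one must decide which processor executes each iteration and which one stores each entry. We ask how little communication these decisions can achieve.

The standard approach bounds the \emph{footprint} of a set of iterations, that is, the number of entries it touches. It began with matrix multiplication \cite{HK81,ITT04} and was extended to all affine subscripts, for large loop bounds, through the discrete H\"older--Brascamp--Lieb (HBL) inequalities \cite{CDK+13,CDK+15,DR16}. Dinh and Demmel \cite{DD20} treated arbitrary bounds on one processor in the projective case, where each $\phi_j$ selects some of the indices. They suggested that rectangular tiles should also be best on many processors, and posed the non-projective case as an open problem.

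In parallel, however, touching an entry is free for the processor that owns it. Parallel bounds therefore subtract a processor's share of the data from its footprint. This works when footprints are known precisely enough, as for rectangular matrix multiplication \cite{DEF+13,ABG+22}, but it often leaves nothing. Consider an $R\times R$ filter applied to an $H\times H$ image:
\begin{align*}
&\text{for }(x,y,r,s)\in[H]\times[H]\times[R]\times[R]:\\
&\qquad O[x,y]\pe I[x+r,y+s]\times F[r,s].
\end{align*}
If $R\ll H/\sqrt P$, a processor with a square block of the image touches $\Theta(H^2/P)$ entries but communicates only $O(RH/\sqrt P)$ of them, namely the filter and a halo. The whole cost is a lower-order term of the footprint, so no estimate of footprints up to a constant factor can detect it. Indeed, the memory-independent bound of \cite{CDD+22} for convolution layers is nonpositive throughout the range that we treat in Section \ref{sec:conv}.

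Compilers approach the problem from the other side. They cut the iteration space along affine hyperplanes, chosen to eliminate or reduce sharing \cite{AKN95,LL97,LCL99,BHRS08}. These methods optimize within a class of tilings and do not compare the result with arbitrary partitions. Arbitrary partitions are described by a hypergraph cut problem \cite{CA99,BDKS16}. Cuts have been bounded for particular lattice hypergraphs \cite{SCKD14} and for lattice graphs with a fixed set of generators \cite{BE17}, and recent entropic bounds \cite{DGK+26} treat sparse products through footprints. We know of no tight parallel bound for general nests (\ref{eq:nest}) with arbitrary loop bounds.

In this paper we prove one, for sequences of such nests with independent iterations in which references to the same array differ only by offsets. It shows that \emph{affine tilings are optimal among all balanced partitions}, up to constant factors in communication, load and memory. The proof compares each array with the total communication budget. An array smaller than the budget can be moved, and only its footprint matters. A larger array must mostly stay in place, and this forces the partition to be nearly invariant under certain translations. We identify these translations by linear algebra and then treat them as extra arrays in the HBL inequality.

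Section \ref{sec:setup} states the model and the main theorem, and Section \ref{sec:small} reviews footprints. We prove the lower bound in Section \ref{sec:lower} and attain it in Section \ref{sec:tiling}. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} shows that the restriction on references cannot simply be dropped.

\section{Problem Setup, Notation, and Definitions}\label{sec:setup}

Let $D=[L_1]\times\dots\times[L_d]$, $N=|D|$ and $\beta_i=\log L_i$. Logarithms are in base $2$, and subspaces are subspaces of $\Q^d$.

A \emph{program} is a finite sequence of nests. Nest $q$ loops over a subset of the $d$ indices and has $N_q$ iterations. Let $K_q$ be the span of the unit vectors of the indices it omits, and for $x\in D$ write $(q,x)$ for the iteration obtained by dropping those indices. Each nest reads some arrays and accumulates into others with an associative and commutative operation, so its iterations may run in any order.

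A \emph{reference} $e$ of nest $q$ to array $A_j$ touches $A_j[\phi_j(x)+o_e]$, where $K_j=\ker\phi_j$ contains $K_q$. We assume that references are \emph{uniform} \cite{GJG88}: the linear part $\phi_j$ depends only on the array. This is automatic if each array is referenced once. References whose offsets lie in different cosets of $\phi_j(\Z^d)$ touch disjoint sets of entries, so we regard them as references to different arrays. After shifting subscripts, we may then assume that
\[
\text{reference $e$ touches }A_j[\phi_j(x+a_e)]\quad\text{for some }a_e\in\Z^d .
\]
We write $|A_j|$ for the number of entries of $A_j$ that the program touches. Implied constants depend on the program, including its strides and offsets, but never on the loop bounds or the machine size.

The machine has $P$ processors with $M\le\infty$ words of memory each. A word holds a copy or a partial sum of one entry. Each entry starts on one processor and must end on one processor, and the algorithm chooses these layouts. Each iteration is executed once, by a processor that holds a word for every entry it touches. An algorithm is \emph{$\gamma$-balanced} if no processor executes more than $\gamma N_q/P$ iterations of any nest $q$. The lower bound uses two properties of this model.
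\begin{enumerate}
\item[(M1)] If $k$ processors touch an entry, at least $k-1$ words of that entry are sent.
\item[(M2)] While a processor sends or receives at most $M$ words, it touches at most $3M$ entries. Indeed, each of them is in its memory at the start or the end of the period, or is communicated during it.
\end{enumerate}
Define the \emph{cut} of a partition of the iterations as the sum, over all touched entries, of the number of parts touching the entry minus one. By (M1), an algorithm sends at least as many words as the cut of its partition.

\begin{thm}\label{thm:main}
For every program with uniform references there is a function $Z^*(L,P,M)\ge0$, nondecreasing in $P$ and nonincreasing in $M$, such that the following hold for all loop bounds, all $P\le\min_qN_q$ and all $M\ge\sum_j|A_j|/P$.
\begin{enumerate}
\item[(a)] Every $\gamma$-balanced algorithm sends at least $c\,Z^*(L,cP,M/c)$ words in total, where $c>0$ depends only on the program and $\gamma$.
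\item[(b)] There is an $O(1)$-balanced algorithm with memory $O(M)$ in which every processor sends and receives $O(Z^*(L,P,M)/P)$ words. After loops of constant length are unrolled, it assigns $(q,x)$ to a processor according to its tile
\begin{equation}\label{eq:tile}
\bigl(\lfloor h^1_q(x)/b_1\rfloor,\dots,\lfloor h^k_q(x)/b_k\rfloor\bigr),\qquad k\le d,
\end{equation}
where the $h^i_q$ are affine functions from a finite list that depends only on the program.
\item[(c)] From the program one can compute a partition of the parameter space into finitely many regions, defined by linear inequalities in $\beta$, $\log P$ and $\log M$, on each of which $Z^*$ is zero or a monomial with rational exponents.
\end{enumerate}
\end{thm}

Applying (b) with about $cP$ processors shows that any balanced algorithm can be replaced by an affine tiling at the price of constant factors in communication, load and memory. When $(P,M)$ and $(cP,M/c)$ lie in the same region, the two bounds agree up to a constant factor. The slack in the arguments matters because $Z^*$ has jumps. For example, $n$ independent matrix products need no communication on $n$ processors, but do need it on many more.

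We will prove the theorem assuming that every $L_i$ is at least a constant $L_0$ computable from the program. This loses nothing. If $L_i<L_0$, unroll index $i$ by making $L_i$ copies of each nest that uses it. The result is one of finitely many programs with uniform references and $d-1$ indices, to which we apply induction on $d$. Unrolling changes the numbers $N_q$ and the balance only by constant factors.

\section{Small Arrays}\label{sec:small}

This section puts known facts about footprints in the form we need.

Given a basis $v_1,\dots,v_d$ of $\Q^d$ and numbers $\lambda_i\ge0$, we describe the parallelepiped with sides $2^{\lambda_i}v_i$ by the family of subspaces
\[
T_u=\spn\{v_i:\lambda_i>u\},\qquad u\ge0 .
\]
We call $T$ a \emph{shape}, with \emph{axes} $v_i$ and \emph{exponents} $\lambda_i$. Equivalently, a shape is a nonincreasing, right-continuous family of subspaces that is eventually zero. Its members form a flag. Any two shapes have a common set of axes, since any two flags have a common adapted basis. Put
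\[
\vol T=\int_0^\infty\dim T_u\,du=\sum_i\lambda_i .
\]
Inclusions, intersections and images are taken for each $u$ separately, so that
\begin{equation}\label{eq:ranknullity}
\vol T=\vol\phi T+\vol(T\cap\ker\phi).
\end{equation}
Let $B$ be the shape of $D$, with the unit vectors as axes and the $\beta_i$ as exponents. A set $S\subseteq\Z^d$ \emph{fits} $T$ if $\dist(x-x',T_u)=O(2^u)$ for all $x,x'\in S$ and $u\ge0$.

\begin{lem}\label{lem:count}
Let $T$ be a shape whose subspaces come from a fixed finite list, and let $\phi$ be a fixed integer linear map. If $S$ fits $T$, then $|\phi S|=O(2^{\vol\phi T})$, and each fiber of $\phi$ in $S$ has $O(2^{\vol(T\cap\ker\phi)})$ points.
\end{lem}

\begin{proof}
Let $c_1,\dots,c_d$ be the basis dual to the axes. The form $c_i$ vanishes on $T_{\lambda_i}$, and $\dist(z,T_u)\le\sum_{\lambda_i\le u}|c_i(z)|\,|v_i|$. Thus $S$ fits $T$ exactly when each $c_i$ varies by $O(2^{\lambda_i})$ on $S$. The values of $c_i$ on $\Z^d$ have bounded denominators, so $|S|=O(2^{\vol T})$. Apply this to $\phi S$, which fits $\phi T$, and to a fiber. A fiber fits $T\cap\ker\phi$ because $\dist(z,H\cap H')=O(\dist(z,H)+\dist(z,H'))$ for fixed subspaces $H,H'$.
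\end{proof}

Put $\alpha_j=\vol\phi_jB$ and $\kappa_j=\vol(B\cap K_j)$, so that $\alpha_j+\kappa_j=\log N$. Since $D$ fits $B$, the fibers of $\phi_j$ in $D$ have $O(2^{\kappa_j})$ points, and $|A_j|=\Theta(2^{\alpha_j})$.

Now let $\Psi$ be a finite family of integer linear maps on $\Z^d$ that includes the coordinate functions. Let $\mathcal P$ be the set of $s\in[0,\infty)^\Psi$ such that $\dim H\le\sum_\psi s_\psi\dim\psi H$ for every subspace $H$. By \cite[Theorems 1.3 and 1.5, Proposition 2.2]{CDK+15}, the polyhedron $\mathcal P$ is computable, and
\begin{equation}\label{eq:hbl}
|S|\le\prod_{\psi\in\Psi}|\psi S|^{s_\psi}\qquad\text{for all finite nonempty }S\subset\Z^d\text{ and }s\in\mathcal P .
\end{equation}
The next lemma is the duality and uncrossing argument of Demmel and Rusciano \cite{DR16}, with a separate budget for each map.

\begin{lem}\label{lem:flag}
There is a finite, computable set $\mathcal F$ of flags with the following properties.
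\begin{enumerate}
\item[(a)] For every finite nonempty $S\subset\Z^d$ there is a shape $F$ on a flag in $\mathcal F$ with $\vol F=\log|S|$ and $\vol\psi F\le\log|\psi S|$ for all $\psi\in\Psi$.
\item[(b)] For every shape $T$ there is a shape $F$ on a flag in $\mathcal F$ with $\vol F=\vol T$ and $\vol\psi F\le\vol\psi T$ for all $\psi\in\Psi$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases we are given nonnegative numbers $v$ and $m_\psi$ with $v\le\sum s_\psi m_\psi$ for all $s\in\mathcal P$. This follows from (\ref{eq:hbl}) in case (a), and by integration in case (b). By linear programming duality and scaling, there are finitely supported weights $y_H\ge0$ on the nonzero subspaces with
\[
\sum_Hy_H\dim H=v,\qquad\sum_Hy_H\dim\psi H\le m_\psi\quad(\psi\in\Psi).
\]
Choose such weights to maximize $\sum y_H(\dim H)^2$. The maximum exists, because only the total weight on each of the finitely many vectors $(\dim H,(\dim\psi H)_\psi)$ matters. If two subspaces $H,H'$ in the support were incomparable, we could move some weight from both to $H+H'$ and $H\cap H'$. This preserves the constraints, since $\dim$ is modular and $\dim\psi(\cdot)$ is submodular, and it increases the objective. Hence the support is a flag. Let $F$ run through it in decreasing order, taking the value $H$ on an interval of length $y_H$.

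Flags with the same numbers $\dim H$ and $\dim\psi H$ are interchangeable, so finitely many suffice. Given $\mathcal P$, the statement that a particular finite set suffices for all $v$ and $m$ is a sentence of linear real arithmetic. We may therefore enumerate flags until it is true.
\end{proof}

These lemmas express the largest sequential tile by finitely many parametric linear programs, which gives the piecewise linearity conjectured in \cite{DD20}. We regard that as a direct consequence of \cite{CDK+15,DR16}. The parallel problem needs a different idea.

\section{The Lower Bound}\label{sec:lower}

\subsection{Large arrays}

Fix a \emph{budget} $Z>0$ for the total communication, and put $\tau_j=\alpha_j-\log Z$. Call $A_j$ \emph{large} if $\tau_j>0$ and \emph{small} otherwise. Only about a $2^{-\tau_j}$ fraction of a large array can be shared within the budget.

Form the bipartite multigraph whose nodes are the nests and the large arrays, with one edge for each reference to a large array. For an edge $e$ from $q$ to $j$, write $\tau_e=\tau_j$. We treat each connected component $\Gamma$ separately.

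Suppose we assign to each node $v$ of $\Gamma$ a rational affine function $h_v$ on $\Q^d$ that is constant along $K_v$. Its \emph{mismatch} on an edge $e$ from $q$ to $j$ is
\[
\Delta_e(x)=h_j(x+a_e)-h_q(x).
\]
For $u\ge0$, we call the assignment a \emph{$u$-alignment} if on every edge $e$
\begin{equation}\label{eq:align}
\begin{aligned}
&\text{the coefficient of $x_i$ in $\Delta_e$ is zero whenever }\beta_i>u-\tau_e,\text{ and}\\
&\text{the constant term of $\Delta_e$ is zero if }u<\tau_e .
\end{aligned}
\end{equation}
Thus $\Delta_e$ has size about $2^{u-\tau_e}$ at most, and vanishes if $u<\tau_e$. Intuitively, we can afford to cut along the level sets of a $u$-alignment at intervals of $2^u$. Alignments without mismatch correspond to the communication-free partitions of \cite{LL97}, and bounding the mismatch is the objective in \cite{BHRS08}.

Write $\bar h$ for the linear part of $h$. By (\ref{eq:align}), all the forms $\bar h_v$ of a $u$-alignment agree on $B_u$. Define the directions that cannot be cut:
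\[
E_u=\{z\in B_u:\ \bar h_v(z)=0\text{ for every $u$-alignment }h\}.
\]
The conditions (\ref{eq:align}) weaken as $u$ grows, so $E$ is a shape. It satisfies $B\cap K_v\subseteq E\subseteq B$ for every node $v$. Only finitely many linear systems (\ref{eq:align}) can occur, so $E$ lies on one of finitely many flags. Fix integer axes for each of these flags. For an axis $w$, let $\lambda(w)$ be its exponent in $E$, and let $\psi_w$ be an integer linear map with kernel $\Q w$.

The optimal tile is the solution of the following problem:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize }&\vol T\text{ over shapes }T\text{ with }E\subseteq T\subseteq B\text{ and}\\
&\vol(T\cap K_j)\ge\log(N/Z)\quad\text{for each small $A_j$ referenced by a nest of }\Gamma.
\end{aligned}
\end{equation}
It is feasible, since $T=B$ satisfies the constraints. For each nest $q$ of $\Gamma$, define the \emph{parallelism}
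\[
\Pi_q(Z)=N/2^{\vol T},\qquad T\text{ optimal in (\ref{eq:lp})}.
\]

\begin{lem}\label{lem:lp}
The minimum in (\ref{eq:lp}) is attained on one of finitely many computable flags, and $\log\Pi_q$ is a computable piecewise linear function of $\beta$ and $\log Z$, possibly with jumps. If $N_q\le Z$, then $\Pi_q(Z)=N_q$.
\end{lem}

\begin{proof}
Let $\Psi$ consist of the coordinate functions, the $\phi_j$ and all the $\psi_w$. By (\ref{eq:ranknullity}), the constraints say that
\[
\vol x_i(T)\le\beta_i,\qquad\vol T-\vol\psi_wT\ge\lambda(w),\qquad\vol T-\vol\phi_jT\ge\log(N/Z),
\]
where $w$ runs over the axes of $E$. They survive the replacement in Lemma \ref{lem:flag}(b). On a fixed flag they form a linear program in the lengths of the intervals on which $T$ is constant. The graph $\Gamma$ and the right-hand sides are determined by linear inequalities in $\beta$ and $\log Z$, so quantifier elimination gives the second claim. If $N_q\le Z$, all arrays of $q$ are small and $\Gamma=\{q\}$. Then $E=B\cap K_q$, which is feasible.
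\end{proof}

\subsection{Walks}

The shape $E$ was defined by the absence of affine cuts. We now show that it obstructs every cut, by joining iterations that differ by a vector in $E$ through a short chain of common entries.

A \emph{walk} is a sequence of pairs $(v,z)$, where $v$ is a node of $\Gamma$ and $z\in\Z^d$ is the \emph{position}. A \emph{free step} goes from $(v,z)$ to $(v,z+k)$ with $k\in K_v\cap\Z^d$. For an edge $e$ from $q$ to $j$, an \emph{$e$-step} goes from $(q,z)$ to $(j,z+a_e)$ or back. Put $\|z\|=\max_i|z_i|/L_i$.

\begin{lem}\label{lem:walk}
There is a constant $L_0$ such that the following holds if all $L_i\ge L_0$, after the fixed axes are multiplied by a suitable integer. Let $q_0$ be a nest of $\Gamma$ and $w$ an axis of $E$ with exponent $\lambda>0$. There is an integer $s_w=\Omega(2^\lambda)$ such that, for every integer $0\le k\le s_w$, some walk from $(q_0,0)$ to $(q_0,kw)$ has all its positions of norm at most $1/4$ and takes $O(2^{\tau_e})$ $e$-steps for each edge $e$.
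\end{lem}

\begin{proof}
We first obtain a linear certificate for $w$, and then turn it into a walk.

Take $u$ just below $\lambda$. The functional $h\mapsto\bar h_{q_0}(w)$ vanishes on the solutions of (\ref{eq:align}), so it is a linear combination of those equations:
\[
\bar h_{q_0}(w)=\sum_e\bigl(\bar\Delta_e(m_e)+n_e\Delta_e(0)\bigr)\qquad\text{for all assignments }h.
\]
Here $n_e=0$ unless $\tau_e\ge\lambda$, and the vector $m_e$ is supported on indices with $\beta_i\ge\lambda-\tau_e$. Also $w$ is supported on indices with $\beta_i\ge\lambda$. There are finitely many axes and systems, so we may fix one certificate for each case and clear denominators. Then $w$, $m_e$ and $n_e$ are integral and bounded.

Comparing the constant terms of the $h_v$ gives $\sum_{e\ni v}n_e=0$ at every node. Thus $(n_e)$ is a circulation when edges are oriented from nests to arrays. Comparing linear parts gives
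\[
k_q:=\mathbf 1_{q=q_0}w+\sum_{e\ni q}m_e\in K_q,\qquad k_j:=-\sum_{e\ni j}(m_e+n_ea_e)\in K_j .
\]
Let $X$ be a set of nodes such that $n_e=0$ on every edge leaving $X$. Summing over $X$, we get
\begin{equation}\label{eq:wX}
w_X:=\sum_{v\in X}k_v+\sum_{e\text{ inside }X}n_ea_e=\mathbf 1_{q_0\in X}w+\sum_{e\text{ leaving }X}\pm m_e .
\end{equation}

Let $\delta\in(0,1)$ be chosen later, take $L_0\ge1/\delta$, and put
\[
s_w=\lceil\delta2^\lambda\rceil,\qquad s_e=\lceil\delta2^{\lambda-\tau_e}\rceil\le s_w .
\]
The support conditions show that $s_ww$ and $s_em_e$ have norm $O(\delta)$, as does every bounded vector. Until $\delta$ is chosen, implied constants do not depend on it. Notice that $n_e\ne0$ implies $s_e=1$.

For $t\ge1$, let $\Gamma_t$ consist of all nodes of $\Gamma$ and the edges with $s_e\le t$. For a component $X$ of $\Gamma_t$, let $\sigma(X)$ be the minimum of $s_w$ and the numbers $s_e$ over edges of $\Gamma$ leaving $X$. By (\ref{eq:wX}),
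\begin{equation}\label{eq:inbox}
\|kw_X\|=O(\delta)\qquad\text{for }0\le k\le\sigma(X).
\end{equation}

\textbf{Claim:} for every $v\in X$ and every integer $0\le k\le\sigma(X)$, there is a walk from $(v,0)$ to $(v,kw_X)$ whose positions have norm $O(\delta)$, and which uses only edges of $\Gamma_t$, each $O(1+k/s_e)$ times.

\textbf{Proof of claim:} We use induction on $t$ through the set $\{1\}\cup\{s_e\}$, which has bounded size.

Let $t=1$. The circulation on $X$ is a sum of boundedly many cycles. Hence some closed walk of bounded length in $X$ visits every node and crosses each edge $e$ a net number $n_e$ of times. Insert one free step $k_{v'}$ at each node $v'$. The resulting walk has displacement $w_X$, and we repeat it $k$ times. The bound on positions follows from (\ref{eq:inbox}).

For larger $t$, the set $X$ is a union of components $X_1,\dots,X_l$ from the previous stage. We have $\sigma(X_i)\ge t$ and $w_X=\sum w_{X_i}$. Split $k$ into $\lceil k/t\rceil$ summands $k'\le t$. For each summand, tour a spanning tree of $X$ in $\Gamma_t$, crossing every tree edge once in each direction, so that the offsets cancel. On first visiting $X_i$, insert the walk with displacement $k'w_{X_i}$ given by induction. The tour then has displacement $k'w_X$. It starts at a position of norm $O(\delta)$ by (\ref{eq:inbox}), and it strays only $O(\delta)$ from there. Over all tours, an edge $e$ of $\Gamma_t$ is used $O(1+k/t+k/s_e)=O(1+k/s_e)$ times. $\blacksquare$

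Finally take $X=\Gamma$, so that $w_X=w$ and $\sigma(X)=s_w$. Since $s_w/s_e\le\lceil2^{\tau_e}\rceil$, the number of $e$-steps is $O(2^{\tau_e})$. Choose $\delta$ small enough that all positions have norm at most $1/4$.
\end{proof}

\subsection{Arbitrary partitions}

We now average translates of these walks, as in the proof of isoperimetric inequalities for groups \cite{CS93}.

\begin{thm}\label{thm:lower}
There are constants $\epsilon>0$ and $L_0$ such that the following holds if all $L_i\ge L_0$. If the iterations are partitioned into any number of parts with cut at most $\epsilon Z$, then for every nest $q_0$ some part contains $\Omega(N_{q_0}/\Pi_{q_0}(Z))$ iterations of $q_0$.
\end{thm}

\begin{proof}
Let $\Gamma$ be the component of $q_0$, and let $f(q,x)$ be the part containing $(q,x)$. Choose $x$ uniformly from
\[
D'=\{x\in D:L_i/3\le x_i\le2L_i/3\text{ for all }i\},
\]
which has $\Omega(N)$ points. A walk whose positions have norm at most $1/4$ stays in $D$ when translated by $x$.

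Interpret $(j,z)$ as the entry $A_j[\phi_j(z)]$. A free step changes neither the iteration nor the entry, and an $e$-step joins an iteration to an entry that it touches. Thus $f$ is constant on the iterations of a walk unless some step involves a \emph{shared} entry, one touched by more than one part. At most $\epsilon Z$ entries are shared, and the fibers of $\phi_j$ have $O(2^{\kappa_j})$ points. So a given translated $e$-step involves a shared entry with probability
\[
O(\epsilon Z2^{\kappa_j}/N)=O(\epsilon2^{-\tau_e}).
\]
By Lemma \ref{lem:walk}, for every axis $w$ with $\lambda(w)>0$ and every $0\le k\le s_w$,
\[
\Pr[f(q_0,x+kw)\ne f(q_0,x)]=O(\epsilon).
\]
For each nest $q$ of $\Gamma$, a simple path from $q_0$ to $q$ gives a walk to some $(q,z_q)$. Increasing $L_0$ if necessary, we likewise have $\Pr[f(q,x+z_q)\ne f(q_0,x)]=O(\epsilon)$.

Call $x\in D'$ \emph{good} if $f(q,x+z_q)=f(q_0,x)$ for every $q$, and if for every such $w$ we have $f(q_0,x+kw)=f(q_0,x)$ for at least half of the $k\in\{0,\dots,s_w\}$. By Markov's inequality, we can fix $\epsilon$ so that at least half of $D'$ is good. Let $S_p$ be the set of good points with $f(q_0,x)=p$.

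Every line in direction $w$ that meets $S_p$ contains at least $s_w/2$ points $x'\in D$ with $f(q_0,x')=p$. Hence
\[
\sum_p|\psi_wS_p|\le2N/s_w=O(N2^{-\lambda(w)}).
\]
Next, let $e$ be a reference of a nest $q$ of $\Gamma$ to a small array $A_j$. Part $p$ touches all the entries indexed by $\phi_j(S_p+z_q+a_e)$. Hence
\[
\sum_p|\phi_jS_p|\le|A_j|+\epsilon Z=O(Z).
\]
Divide these boundedly many inequalities by their right-hand sides and add them. Since $\sum_p|S_p|=\Omega(N)$, some nonempty $S=S_p$ satisfies all of
\[
|\psi_wS|=O(|S|2^{-\lambda(w)}),\qquad|\phi_jS|=O(|S|Z/N).
\]
Also, the coordinate $x_i$ takes at most $L_i$ values on $S$. By Lemma \ref{lem:flag}(a) and (\ref{eq:ranknullity}), there are a constant $C$ and a shape $F\subseteq B$ with
\[
\vol F=\log|S|,\qquad\vol(F\cap\Q w)\ge\lambda(w)-C,\qquad\vol(F\cap K_j)\ge\log(N/Z)-C .
\]

It remains to absorb $C$. Put $T_u=B_u$ for $u<C$ and $T_u=F_{u-C}\cap B_u$ for $u\ge C$. Then $E\subseteq T\subseteq B$ and $\vol T\le\log|S|+dC$. Take common axes in $K_j$ for $F\cap K_j$ and $B\cap K_j$, with exponents $\lambda_i\le\mu_i$. The exponents of $T\cap K_j$ are $\min(\lambda_i+C,\mu_i)$. Their sum is either $\kappa_j$ or at least $\vol(F\cap K_j)+C$. In both cases it is at least $\log(N/Z)$, in the first because $A_j$ is small.

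Thus $T$ is feasible in (\ref{eq:lp}), and $|S|=\Omega(N/\Pi_{q_0}(Z))$. Each iteration of $q_0$ corresponds to $N/N_{q_0}$ points of $D$, which gives the theorem.
\end{proof}

\section{Tiling Construction}\label{sec:tiling}

\subsection{The tiles}

We now attain Theorem \ref{thm:lower} for all nests at once.

\begin{thm}\label{thm:upper}
Let $Z>0$, and let $\Gamma$ be a component with parallelism $\Pi$. The iterations of its nests have a tiling of the form (\ref{eq:tile}) with $O(\Pi)$ tiles, in which each tile
\begin{enumerate}
\item[(i)] contains $O(N_q/\Pi)$ iterations of each nest $q$;
\item[(ii)] touches $O(Z/\Pi)$ entries of each small array and $O(|A_j|/\Pi)$ entries of each large array $A_j$;
\item[(iii)] shares $O(Z/\Pi)$ entries of large arrays with other tiles.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T$ be an optimal shape from Lemma \ref{lem:lp}. Take common axes $v_i$ for $T$ and $B$, with exponents $\lambda_i\le\mu_i$ respectively, and let $c_i$ be the dual basis. We cut in the directions $I=\{i:\lambda_i<\mu_i\}$.

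For $i\in I$, the form $c_i$ vanishes on $T_{\lambda_i}\supseteq E_{\lambda_i}$. By the definition of $E$ and linear duality, there is a $\lambda_i$-alignment $h^i$ whose linear parts agree with $c_i$ on $B_{\lambda_i}$. Only finitely many flags and systems occur, so the axes and alignments can be drawn from a finite list. Put $b_i=2^{\lambda_i}$, and assign $(q,x)$ to the tile $(\lfloor h^i_q(x)/b_i\rfloor)_{i\in I}$.

The function $h^i_q-c_i$ involves only indices $x_l$ with $L_l\le b_i$, so it is $O(b_i)$ on $D$. Moreover $c_i=O(2^{\mu_i})$ on $D$. The number of tiles is therefore $O(\prod_{i\in I}2^{\mu_i-\lambda_i})=O(\Pi)$.

Fix a tile and a nest $q$, and let $S$ be the set of $x\in D$ for which $(q,x)$ lies in the tile. Each $c_i$ varies by $O(2^{\lambda_i})$ on $S$; for $i\notin I$ this holds because $\mu_i=\lambda_i$. So $S$ fits $T$. By Lemma \ref{lem:count}, $|S|=O(N/\Pi)$, which gives (i), and $|\phi_jS|=O(2^{\vol\phi_jT})$. For a small array, (\ref{eq:lp}) gives $\vol\phi_jT\le\log(Z/\Pi)$. For a large array, $T\cap K_j=B\cap K_j$, so
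\begin{equation}\label{eq:largefoot}
\vol\phi_jT=\alpha_j-\log\Pi .
\end{equation}
This proves (ii).

For (iii), suppose that $(q,x)$, with $x\in S$, touches an entry of a large array $A_j$ through the reference $e$. Suppose that an iteration $(q',x')$ in another tile touches the same entry. Then $q'$ also lies in $\Gamma$, and the two tiles differ in some coordinate $i\in I$. Since $h^i_j$ is constant along $K_j$, the number $\theta=h^i_j(x+a_e)$ depends only on the entry.

If $\lambda_i<\tau_j$, then (\ref{eq:align}) gives $h^i_q(x)=\theta=h^i_{q'}(x')$, which is impossible. Hence $\lambda_i\ge\tau_j$, and both values are within $O(2^{\lambda_i-\tau_j})$ of $\theta$. So $\theta$ is within $O(2^{\lambda_i-\tau_j})$ of one of the two multiples of $b_i$ that bound our tile.

Fix $e$, $i$ and this multiple. The corresponding points $x\in S$ fit the shape
\[
F_u=\begin{cases}T_u,&u<\lambda_i-\tau_j,\\ T_u\cap\ker\bar h^i_j,&u\ge\lambda_i-\tau_j.\end{cases}
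\]
Because $\mu_i>\lambda_i$, we have $v_i\in B_{\lambda_i}$, and so $\bar h^i_j(v_i)=c_i(v_i)=1$. The form $\bar h^i_j$ factors through $\phi_j$, and $v_i\in T_u$ for $u<\lambda_i$. Thus $\phi_jF_u$ is a proper subspace of $\phi_jT_u$ on the interval $[\lambda_i-\tau_j,\lambda_i)$. By (\ref{eq:largefoot}),
\[
\vol\phi_jF\le\alpha_j-\log\Pi-\tau_j=\log(Z/\Pi).
\]
Apply Lemma \ref{lem:count} and sum over the boundedly many choices.
\end{proof}

\subsection{Processors and memory}

Call a budget $Z$ \emph{sufficient} for $P$ and $M$ if every nest $q$ satisfies
\begin{equation}\label{eq:sufficient}
N_q\le Z\qquad\text{or}\qquad\Pi_q(Z)\ge\max(P,Z/M).
\end{equation}
Define $Z^*(L,P,M)$ as the infimum of the sufficient budgets. This makes sense for real $P$ and $M$, and it has the stated monotonicity.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (c) follows from Lemma \ref{lem:lp} by quantifier elimination in linear real arithmetic.

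For (a), suppose that a $\gamma$-balanced algorithm sends at most $Z_0$ words, where $Z_0>0$. We show that $Z=12Z_0/\epsilon$ is sufficient for $cP$ and $M/c$. Fix a nest $q$ with $N_q>Z$. By (M1) and Theorem \ref{thm:lower}, $\Pi_q(Z)=\Omega(P/\gamma)$. If $Z_0\le MP$, this is also $\Omega(Z/(\gamma M))$, as required.

If $Z_0>MP$, we use segments as in \cite{HK81,ITT04}. End a segment of a processor's execution as soon as it has communicated $M$ words or executed $\lceil MN_q/Z_0\rceil$ iterations of $q$. There are at most $P+2Z_0/M+Z_0/M\le4Z_0/M$ segments. By (M2), the partition into segments has cut at most $12Z_0=\epsilon Z$. Each segment has at most $2MN_q/Z_0$ iterations of $q$, so Theorem \ref{thm:lower} gives $\Pi_q(Z)=\Omega(Z/M)$. This proves (a).

For (b), take a sufficient budget $Z$ and tile each component by Theorem \ref{thm:upper}. By (\ref{eq:sufficient}) and Lemma \ref{lem:lp}, each component has $\Pi=\Omega(P)$. Deal its tiles evenly, so that each processor gets $O(\Pi/P)$ of them. By (i), the algorithm is $O(1)$-balanced.

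Call an entry \emph{public} if it belongs to a small array or is touched by two tiles. Store every other entry on the processor of its tile. By (ii), this takes $O(\sum_j|A_j|/P)=O(M)$ words per processor.

Each tile touches $O(Z/\Pi)$ public entries. This number is $O(M)$ if the second alternative in (\ref{eq:sufficient}) holds, and under the first alternative a tile has only $O(1)$ iterations. Each processor can therefore group its tiles into at most $r=O(1+Z/(PM))$ batches, each touching $O(M)$ public entries.

Run the nests in order, each in $r$ rounds, with one batch per processor in each round. A public entry that is read in a round is passed from its owner along the chain of processors that need it. For an entry that is accumulated, a partial sum is passed along the chain to the owner. A processor communicates at most two words for each public entry in its batch, for a total of $O(Z/P)$.

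It remains to choose the owners. Let the weight of a public entry be the number of rounds in which it is needed, which is what it costs its owner. The weights are $O(r)$ and sum to $O(Z)$. Deal the public entries cyclically in order of decreasing weight. Each processor receives $O(M)$ entries, of total weight $O(Z/P+r)$. If any public entry exists, then $Z/\Pi=\Omega(1)$ for some component, so $Z=\Omega(P)$ and $r=O(Z/P)$.

Every processor thus communicates $O(Z/P)$ words. Letting $Z$ approach $Z^*$ proves (b).
\end{proof}

\section{Examples}\label{sec:examples}

In the formulas below, $M=\infty$, the loop bounds are at least $L_0$ unless stated otherwise, and $W=Z^*/P$ is the cost per processor.

\subsection{Projective programs}

Suppose that each $\phi_j$ selects the indices in a set $\supp\phi_j$, and that there are no offsets. Let $U$ be the set of indices that appear in every nest and every large array of a component. For $i\in U$, the function $x_i$ is an alignment without mismatch. Every other unit vector lies in some $K_v$. Thus $E$ is the part of $B$ spanned by the unit vectors outside $U$.

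Replace each $T_u$ by the span of the unit vectors at the pivots of its echelon form. This preserves dimensions and inclusions and fixes coordinate subspaces, so it preserves feasibility in (\ref{eq:lp}). Hence the optimal tiles are rectangles, and $\log\Pi$ is the value of
\begin{align*}
\max\sum_{i\in U}p_i\quad\text{s.t.}\quad&0\le p_i\le\beta_i,\\
&\alpha_j+\sum_{i\in U\setminus\supp\phi_j}p_i\le\log Z\quad\text{for each small $A_j$ of the component.}
\end{align*}
Here index $i$ is cut into $2^{p_i}$ blocks. This class of programs is closed under unrolling, so rectangles are optimal for all loop bounds in the sense of Theorem \ref{thm:main}, as suggested in \cite{DD20}.

For matrix multiplication with $L_1\ge L_2\ge L_3$, the three matrices become small one after another as $Z$ grows. We obtain in turn
\[
W=L_2L_3,\qquad W=(L_1L_2L_3^2/P)^{1/2},\qquad W=(L_1L_2L_3/P)^{2/3},
\]
which are the three regimes of \cite{DEF+13}.

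\subsection{Convolution layers}\label{sec:conv}

Take $n$ images of size $H\times H$, with $m$ input and output channels and $R\times R$ filters, where $R\le H$:
\[
O[b,k,x,y]\pe I[b,c,x+r,y+s]\times F[c,k,r,s].
\]
For $m^2R^2\le Z<nmH^2$, the array $F$ is small, while $I$ and $O$ are large with $2^\tau=nmH^2/Z$.

The directions $c,k,r,s$ lie in the kernel of a large array and cannot be cut. The function $b$ is an alignment without mismatch. To cut $x$ we must align $x$ on $O$ with $x+r$ on $I$, which requires $2^u\ge R2^\tau$, and similarly for $y$. So $E$ has side $\min(H,R2^\tau)$ in both spatial directions. Every tile touches all of $F$, so the remaining constraint is $\Pi\,m^2R^2\le Z$. Therefore
\[
\Pi(Z)=\min\Bigl\{\frac Z{m^2R^2},\ n\max\Bigl(1,\frac Z{nmHR}\Bigr)^2\Bigr\}.
\]
For $1<P<nH^2/(mR^2)$, this gives
\[
W=\begin{cases}m^2R^2,&P\le n,\\ \max\{m^2R^2,\ mHR\sqrt{n/P}\},&P>n.\end{cases}
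\]
These are the costs of splitting the batch and of splitting the images with halo exchange. For a constant filter size $R\ge2$, unrolling produces the offsets $(r,s)$. They forbid cutting $x$ or $y$ when $u<\tau$, and the same formulas hold with $R$ replaced by $1$.

For comparison, Theorem 2.3 of \cite{CDD+22} gives at most
\[
\max\{(N/P)^{1/2},(N/(PR^2))^{2/3}\}-nmH^2/P ,
\]
which is nonpositive throughout this range.

\subsection{Nests that need different tilings}

Let $R\le m\le n$, and consider two nests over $(x,r,y)\in[n]\times[R]\times[m]$:
\begin{align*}
&q_1:\quad A[x,r]\pe g_1(U[x,y]),\\
&q_2:\quad V[x+r,y]\pe g_2(A[x,r]).
\end{align*}
For $Z<nR$ all three arrays are large, and only $x$ can be cut. We must align $x$ on $U$ with $x+r$ on $V$, so some reference has a mismatch involving $r$. It is cheapest to put it on the smallest array $A$. This gives $\Pi=\max(1,Z/R^2)$, and $W=R^2$ for $1<P<n/R$. The first nest is cut along $x$ and the second along $x+r$.

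Suppose instead that the two iterations $(x,r,y)$ always go to the same processor. Then we are partitioning a single nest with all three references. The mismatch must now fall on $U$ or $V$, and $\Pi=\max(1,Z/(Rm))$. By Theorem \ref{thm:lower}, for $P$ between a large constant and $n/m$, the average cost is $\Omega(Rm)$. Any common partition of the two nests thus loses a factor of order $m/R$.

\section{Discussion and Future Work}\label{sec:discussion}

For programs with uniform references, we have shown that a compiler loses only constant factors by restricting itself to affine tilings, and that finitely many hyperplane directions serve for all problem and machine sizes. Some restriction on the references is necessary for a result of this kind.

\begin{prop}\label{prop:undec}
Allow references to the same array to have different linear parts, and let all loop bounds equal $L$. It is undecidable whether a given program has, for some constant $C$ and all $L$, a partition with cut zero into parts of at most $C$ iterations.
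\end{prop}

\begin{proof}
It is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts \cite{Hoo66}. By compactness, it has none exactly when its runs have bounded length.

Let the alphabet be $\{0,\dots,k-1\}$, and let loop indices start at zero. Let $A_{\sigma,s}[x,y,z]$ represent the configuration at time $z$ with state $\sigma$ and scanned symbol $s$, whose half-tapes are the base-$k$ digits of $x$ and $y$. Consider a transition from $(\sigma,s)$ that writes $s'$, moves right and enters $\sigma'$. For each symbol $t$, include a nest that reads
\[
A_{\sigma,s}[x,ky+t,z]\quad\text{and}\quad A_{\sigma',t}[kx+s',y,z+1]
\]
and accumulates into an array of its own indexed by $(x,y,z)$. Treat left moves symmetrically.

Iterations are now steps of the machine. Every configuration has at most one successor and boundedly many predecessors, and time increases along each step. The connected sets of iterations are therefore trees of bounded degree. Every finite run occurs for large $L$, so these trees have bounded size exactly when runs have bounded length. A partition has cut zero exactly when each tree lies within one part.
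\end{proof}

A version of Theorem \ref{thm:main} for these programs would decide this property, by testing whether $Z^*(L,cL^3,\infty)$ vanishes for some $c>0$ and all $L$. So no such version exists.

Several questions remain. Our constants depend on the strides and on the number of nests, and we have not tried to make them small. We have shown that $Z^*$ is computable, but not that it is computable efficiently. We count words, and do not bound the number of messages. Finally, Theorem \ref{thm:lower} concerns partitions alone, so it also applies to nests with loop-carried dependences when nothing is recomputed. For such nests the tiles of Theorem \ref{thm:upper} need not have a legal parallel schedule, and finding the matching bound is the natural next step.

\end{document}
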